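# An explicit coupling for the Gibbs curve of simulated annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs measures of a cooling energy landscape form a curve of probability measures. Molin, Ringh, Schauer and Sharma proved that this curve is absolutely continuous in the quadratic Wasserstein distance, and that at every time it has a unique velocity field of minimal norm. Their proof combines a Poincaré inequality with the Ambrosio–Gigli–Savaré theory of the continuity equation. We give a short proof that uses neither. Two Gibbs measures are coupled by sliding their common mass along explicit paths. This shows that the curve is Lipschitz in the inverse temperature, and the velocity field follows from Taylor's formula and the Riesz representation theorem. The Lipschitz bound holds for every finite Wasserstein exponent, and also for some potentials that admit no Poincaré inequality.

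## 1 Introduction

Simulated annealing searches for a global minimum of a function $U\colon\mathbb R^d\to\mathbb R$ with a random walker whose temperature is gradually lowered. At inverse temperature $a$, the equilibrium of the walker is the Gibbs density
$$
\pi_a(x):=Z_a^{-1}e^{-aU(x)},\qquad Z_a:=\int e^{-aU(x)}\,dx .
$$
A cooling schedule $\beta$ thus defines the *Gibbs curve* $\mu_t(dx):=\pi_{\beta(t)}(x)\,dx$. The law of the walker lags behind this curve. Molin, Ringh, Schauer and Sharma [12] remove the lag by adding a drift $v_t$ that solves
$$
\partial_t\mu_t+\nabla\cdot(v_t\mu_t)=0. \tag{1.1}
$$
Their construction rests on [12, Theorem 3.1]: the Gibbs curve is absolutely continuous for the Wasserstein distance $\mathcal W_2$, and (1.1) has a unique solution of minimal $L^2(\mu_t)$-norm at every time.

In this work, we prove that theorem by writing down a transport plan. Two Gibbs densities with nearby inverse temperatures differ by a small mass $\varepsilon$. Carrying this mass directly to its destination gives only $\mathcal W_2^2=O(\varepsilon)$, whereas we need $O(\varepsilon^2)$. We therefore spread part of the common mass along paths and use it as a conveyor belt. The excess is loaded at one end, every particle advances a little, and the same amount is unloaded at the other end. It remains to check that there is enough common mass to build the belts, and this takes two changes of variables.

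### 1.1 Related work

The proof in [12] first constructs a Lyapunov function. The criterion of Bakry, Barthe, Cattiaux and Guillin [3], together with a Poincaré inequality on a ball, then gives a Poincaré inequality for $\mu_t$. Next, (1.1) is solved by Riesz representation in a weighted Sobolev space, as is also done in nonlinear filtering [10]. Absolute continuity is deduced from the converse half of [1, Theorem 8.3.1], which is proved by regularization and the method of characteristics. Minimality is deduced from [1, Proposition 8.4.5].

Later work on other annealing curves also relies on Poincaré inequalities and on [1]; see Aubert [2] and Chen and Liu [4]. One could instead pass from the Poincaré inequality to a bound on $\mathcal W_2$ through a transportation–variance inequality [11] or a comparison with the $\dot H^{-1}$-norm [14], but this replaces one quoted theorem with another. Beyond calculus, our argument needs only the triangle inequality for $\mathcal W_2$ and Riesz representation in $L^2$.

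The ingredients have well-known precedents. Bounding the load on a family of paths is the canonical path method of Jerrum and Sinclair [8] and Diaconis and Stroock [5]; for path arguments in annealing, see [7]. Replacing one long displacement with many short ones is familiar from transport estimates on bounded sets [6, 9, 15]. The second change of variables in Lemma 3.2 comes from the classical proof of the Poincaré inequality on a convex set. Our passage from a distance bound to a velocity field follows the direct half of the proof of [1, Theorem 8.3.1], at a fixed time. What we add is the explicit coupling in Proposition 3.3 and its use for the Gibbs curve.

### 1.2 Outline

Section 2 fixes notation. Section 3 states the theorem, illustrates the coupling on a segment, gives the proof, and discusses the final time. Appendix A treats two complements that the proof does not use: the velocity field is a gradient, and it can be chosen jointly measurable.

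## 2 Background

### 2.1 Notation

We write $B$ for the closed unit ball in $\mathbb R^d$, $|B|$ for its volume, and $\omega$ for the uniform probability measure on it. The segment from the origin to $x$ is $[0,x]$. A density and the measure it defines share one symbol, and $F_\#\nu$ is the image of $\nu$ under $F$. Constants $C$ may change from line to line.

### 2.2 Transport plans and curves of measures

For probability measures $\mu,\nu$ with finite second moments, $\mathcal W_2^2(\mu,\nu)$ is the infimum of the cost $\int|x-y|^2\,d\Gamma$ over all couplings $\Gamma$ of $\mu$ and $\nu$. This defines a metric [1, Section 7.1].

A curve $(\mu_t)_{t\in I}$ is *absolutely continuous* if there is $\ell\in L^1(I)$ such that $\mathcal W_2(\mu_t,\mu_{t'})\le\int_t^{t'}\ell$ for all $t<t'$. As in any metric space, the metric derivative
$$
|\mu'|(t):=\lim_{t'\to t}\frac{\mathcal W_2(\mu_t,\mu_{t'})}{|t'-t|}
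$$
then exists almost everywhere and is at most $\ell$ [1, Theorem 1.1.2]. Existence and integrability of $|\mu'|$ is the definition adopted in [12].

As in [12], a field $v_t\in L^2(\mu_t;\mathbb R^d)$ *solves (1.1) at time $t$* if
$$
\int\langle v_t,\nabla f\rangle\,d\mu_t=\frac{d}{dt}\int f\,d\mu_t\qquad\text{for all }f\in C_c^\infty(\mathbb R^d). \tag{2.1}
$$
The derivative is one-sided at $t=0$.

## 3 A coupling solution to the continuity equation

We work under the hypotheses of [12], with constants $\alpha>0$ and, without loss of generality, $R\ge1$.

**Assumption A1.** $U\in C^1(\mathbb R^d)$ and $\min U=0$.

**Assumption A2.** $U(x)\ge\alpha|x|^2$ for $|x|>R$.

**Assumption A3.** $\langle\nabla U(x),x\rangle\ge\alpha|x|^2$ for $|x|>R$.

**Theorem 3.1.** *Assume A1–A3. Let $\beta\in C^1([0,T_1),[1,\infty))$, and let $T\le T_1$ satisfy $\lim_{t\uparrow T}\beta(t)<\infty$. There is a constant $L$, depending only on $U$ and $b:=\sup_{[0,T)}\beta<\infty$, with the following properties.*

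*(i) For all $t,t'\in[0,T)$,*
$$
\mathcal W_2(\mu_t,\mu_{t'})\le L\,|\beta(t)-\beta(t')|. \tag{3.1}
$$
*Hence the Gibbs curve is absolutely continuous on $[0,T)$ whenever $\int_0^T|\beta'|\,dt<\infty$. This condition is automatic if $T<T_1$ or if $\beta$ is monotone.*

*(ii) For every $t\in[0,T)$, equation (2.1) has a unique solution $v_t$ of minimal $L^2(\mu_t)$-norm, and $\|v_t\|_{L^2(\mu_t)}\le L|\beta'(t)|$. These fields solve (1.1) weakly on $(0,T)\times\mathbb R^d$.*

The integrability of $\beta'$ is not written in the statement of [12, Theorem 3.1], although the proof there uses that $\beta'$ is bounded. Proposition 3.6 shows that the curve is never absolutely continuous on $[0,T)$ without it. Theorem 3.1 therefore covers every case in which the original statement holds.

### 3.1 The coupling on a segment

To see the mechanism, put a constant density $m$ on $[0,1]$, and suppose that an additional mass $\varepsilon$ must be moved from $0$ to $1$. Moving it directly costs $\varepsilon$.

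Instead, let $\gamma(s)$ be the point of $[0,1]$ nearest to $s\in\mathbb R$, set $\tau=\varepsilon/m$, and equip $[-\tau,1]$ with the measure $m\,ds$. Its image under $s\mapsto\gamma(s)$ is the initial configuration. Its image under $s\mapsto\gamma(s+\tau)$ is the final one. This coupling costs at most $m\tau^2=\varepsilon^2/m$.

### 3.2 The coupling in the general case

Call a positive integrable function $\kappa$ on $\mathbb R^d$ *$D$-star-shaped* if
$$
\kappa(x)\le D\,\kappa(z)\qquad\text{for all }x\in\mathbb R^d\text{ and }z\in[0,x]\cup B. \tag{3.2}
$$
The minimum of two such functions is again $D$-star-shaped.

We join $x\in\mathbb R^d$ to $y\in B$ by moving radially into $B$ and then along a straight line:
$$
\gamma_{x,y}(s):=\begin{cases}\dfrac{x}{1+s|x|},&0\le s\le1,\\[2ex](2-s)\dfrac{x}{1+|x|}+(s-1)y,&1\le s\le2.\end{cases}
$$
Extend the path by $\gamma_{x,y}(s)=x$ for $s<0$ and $\gamma_{x,y}(s)=y$ for $s>2$. Its speed is at most $|x|^2$ on the first leg and at most $2$ on the second, so
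$$
\int_{\mathbb R}|\gamma_{x,y}'(s)|^2\,ds\le4(1+|x|)^4. \tag{3.3}
$$
The following lemma says how much mass we may spread along these paths.

**Lemma 3.2.** *Let $\kappa$ be $D$-star-shaped, and set*
$$
m(x):=\frac{\kappa(x)}{2^{d+1}D\,(1+|x|)^{d+1}} .
$$
*Let $\sigma$ be the image of the measure $m(x)\,dx\,\omega(dy)\,ds$ on $\mathbb R^d\times B\times[0,2]$ under $(x,y,s)\mapsto\gamma_{x,y}(s)$. Then $\sigma\le\kappa$.*

*Proof.* It suffices to show, for each fixed $s\in[0,2]$, that the image $q_s$ of $m(x)\,dx\,\omega(dy)$ is at most $\kappa/2$.

Let $s\le1$. The map $x\mapsto z=x/(1+s|x|)$ is injective. Its derivative scales the radial direction by $(1+s|x|)^{-2}$ and the other $d-1$ directions by $(1+s|x|)^{-1}$. Thus $q_s$ vanishes off the range of this map, and on the range
$$
q_s(z)=(1+s|x|)^{d+1}m(x)\le 2^{-d-1}\kappa(x)/D.
$$
Since $z\in[0,x]$, condition (3.2) gives $q_s\le\kappa/2$. It also gives $q_1\le M\mathbf 1_B$, where $M:=2^{-d-1}\inf_B\kappa$.

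Let $s=1+\lambda$ with $0\le\lambda\le1$. Then $q_s$ is the image of $q_1(z)\,dz\,\omega(dy)$ under $(z,y)\mapsto(1-\lambda)z+\lambda y$. It is therefore at most the image of $M|B|^{-1}dz\,dy$ on $B\times B$. This last measure is symmetric in $z$ and $y$, so we may assume $\lambda\ge1/2$. For fixed $z\in B$, the map $y\mapsto(1-\lambda)z+\lambda y$ sends $B$ into $B$ with Jacobian at least $2^{-d}$. Hence $q_s\le2^dM\mathbf 1_B\le\kappa/2$. ∎

We now apply the construction of Section 3.1 to all the paths at once.

**Proposition 3.3.** *If $\pi$ and $\tilde\pi$ are $D$-star-shaped probability densities with finite second moments, then*
$$
\mathcal W_2^2(\pi,\tilde\pi)\le2^{d+4}D\int(1+|x|)^{d+5}\,\frac{(\pi-\tilde\pi)^2}{\min(\pi,\tilde\pi)}\,dx .
$$

*Proof.* Put $\kappa=\min(\pi,\tilde\pi)$, and take $m$ and $\sigma$ from Lemma 3.2. The excesses $\rho=\pi-\kappa$ and $\tilde\rho=\tilde\pi-\kappa$ have the same mass $\varepsilon$. We transport both $\pi$ and $\tilde\pi$ to the probability measure $\kappa+\varepsilon\omega$.

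Set $\tau(x)=\rho(x)/m(x)$. Let $\Lambda$ be the measure $m(x)\,dx\,\omega(dy)\,ds$ restricted to $\{-\tau(x)\le s\le2\}$, and define
$$
X:=\gamma_{x,y}(s),\qquad Y:=\gamma_{x,y}(s+\tau(x)).
$$
The path rests at $x$ on $[-\tau,0]$ and at $y$ on $[2,2+\tau]$. Since $m\tau=\rho$, it follows that
$$
X_\#\Lambda=\rho+\sigma,\qquad Y_\#\Lambda=\sigma+\varepsilon\omega .
$$
By Lemma 3.2, the measure $\kappa-\sigma$ is nonnegative. Leaving it in place, we obtain the coupling
$$
(X,Y)_\#\Lambda+(\mathrm{Id},\mathrm{Id})_\#(\kappa-\sigma)
$$
of $\pi$ and $\kappa+\varepsilon\omega$. On each path, Cauchy–Schwarz gives
$$
\int_{\mathbb R}|\gamma(s+\tau)-\gamma(s)|^2ds\le\tau\int_{\mathbb R}\int_s^{s+\tau}|\gamma'(r)|^2\,dr\,ds=\tau^2\int_{\mathbb R}|\gamma'(r)|^2\,dr .
$$
Using (3.3), we conclude that
$$
\mathcal W_2^2(\pi,\kappa+\varepsilon\omega)\le4\int(1+|x|)^4\tau^2m\,dx=2^{d+3}D\int(1+|x|)^{d+5}\frac{\rho^2}{\kappa}\,dx .
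$$
The same bound holds for $\tilde\pi$ and $\tilde\rho$. The claim follows from the triangle inequality and the identity $\rho^2+\tilde\rho^2=(\pi-\tilde\pi)^2$. ∎

*Proof of Theorem 3.1.* (i) For every $k\ge0$, the function $(1+U)^ke^{-U/4}$ is bounded, so A2 gives
$$
\int(1+|x|)^k(1+U)^ke^{-U/2}\,dx<\infty. \tag{3.4}
$$
In particular, $\pi_a$ has finite second moment for $a\in[1,b]$.

Let $K=\max_{|x|\le R}U(x)$. By A3, $U$ is non-decreasing along rays outside the ball of radius $R$. Hence $U(z)\le U(x)+K$ for $z\in[0,x]\cup B$, and each $\pi_a$ with $a\in[1,b]$ is $e^{bK}$-star-shaped.

Since $Z_b\le Z_a\le Z_1$, we also have
$$
\partial_a\pi_a=\Big(\int U\pi_a\,dx-U\Big)\pi_a,\qquad|\partial_a\pi_a|\le C(1+U)e^{-aU},\qquad\pi_a\ge Z_1^{-1}e^{-aU}. \tag{3.5}
$$
If $1\le a\le a'\le b$ and $a'-a\le1/2$, then $2a-a'\ge1/2$, and (3.5) yields
$$
\frac{(\pi_a-\pi_{a'})^2}{\min(\pi_a,\pi_{a'})}\le C(a'-a)^2(1+U)^2e^{-U/2}.
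$$
Proposition 3.3 and (3.4) now give $\mathcal W_2(\pi_a,\pi_{a'})\le L(a'-a)$. Subdividing $[a,a']$ removes the restriction $a'-a\le1/2$. This proves (3.1), and absolute continuity follows with $\ell=L|\beta'|$.

(ii) Fix $t$ and $f\in C_c^\infty(\mathbb R^d)$. By (3.5) and dominated convergence, the derivative $\phi_t(f):=\frac d{dt}\int f\,d\mu_t$ exists. Taylor's formula gives
$$
|f(y)-f(x)|\le|\nabla f(x)|\,|y-x|+C_f|y-x|^2.
$$
Integrate this against a coupling of $\mu_t$ and $\mu_{t'}$, apply Cauchy–Schwarz, and take the infimum over couplings:
$$
\Big|\int f\,d\mu_{t'}-\int f\,d\mu_t\Big|\le\|\nabla f\|_{L^2(\mu_t)}\mathcal W_2(\mu_t,\mu_{t'})+C_f\,\mathcal W_2^2(\mu_t,\mu_{t'}).
$$
Dividing by $|t'-t|$, using (3.1), and letting $t'\to t$, we get
$$
|\phi_t(f)|\le L|\beta'(t)|\,\|\nabla f\|_{L^2(\mu_t)} .
$$
Thus $\nabla f\mapsto\phi_t(f)$ extends to a bounded linear functional on the closure $G_t$ of $\{\nabla f:f\in C_c^\infty(\mathbb R^d)\}$ in $L^2(\mu_t;\mathbb R^d)$. Its Riesz representative $v_t\in G_t$ solves (2.1) and has norm at most $L|\beta'(t)|$.

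If $w$ is any solution of (2.1), then $w-v_t$ is orthogonal to $G_t$, so $\|w\|^2=\|v_t\|^2+\|w-v_t\|^2$. Hence $v_t$ is the unique solution of minimal norm.

Finally, for $f\in C_c^\infty((0,T)\times\mathbb R^d)$, the product rule and (2.1) give
$$
\int_0^T\!\!\int\big(\partial_tf+\langle v_t,\nabla_xf\rangle\big)\,d\mu_t\,dt=\int_0^T\frac d{dt}\Big(\int f(t,\cdot)\,d\mu_t\Big)dt=0.\qquad∎
$$

In [12, Theorem 3.6], the minimal field is also identified as the gradient of a function in $H^1(\mu_t)$, the space of $f\in L^2(\mu_t)$ with weak gradient in $L^2(\mu_t)$. This too follows from Lemma 3.2, as we show in Appendix A.

**Proposition 3.4.** *In the setting of Theorem 3.1, for each $t$ there is a unique $h_t\in H^1(\mu_t)$ with $\int h_t\,d\mu_t=0$ whose gradient solves (2.1), and $\nabla h_t=v_t$. Moreover, the fields $v_t$ have representatives such that $(t,x)\mapsto v_t(x)$ is Borel.*

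Continuity of $\beta'$ plays no role in (3.1) or in the statements at a fixed time. These hold for every bounded differentiable schedule.

**Remark 3.5** (Other exponents and potentials). Replacing Cauchy–Schwarz by Hölder's inequality in Proposition 3.3 gives, for $1\le p<\infty$,
$$
\mathcal W_p^p(\pi,\tilde\pi)\le C_{d,p}\,D^{p-1}\int(1+|x|)^{2p+(d+1)(p-1)}\frac{|\pi-\tilde\pi|^p}{\min(\pi,\tilde\pi)^{p-1}}\,dx .
$$
With steps $a'-a\le1/(2p)$, we obtain (3.1) for $\mathcal W_p$ in every dimension. In [12, Section 4.3], general exponents are treated for $d=1$.

Furthermore, we used A3 only through the sign condition $\langle\nabla U(x),x\rangle\ge0$ for $|x|>R$. Under this weaker condition, the Poincaré inequality can fail. On $\mathbb R$, take an even $U$ that satisfies A1 and A2, is non-decreasing on $[0,\infty)$, and is constant on each interval $[4^k,2\cdot4^k]$, $k\ge1$. Let $f_k(x)=\psi(4^{-k}x)$, where $\psi\ne0$ is smooth and supported in $[1,2]$. The support of $f_k$ has mass at most $1/2$, so
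$$
\operatorname{Var}_{\mu_t}(f_k)\ge\frac12\int f_k^2\,d\mu_t=c_\psi16^k\int|f_k'|^2\,d\mu_t
$$
with $c_\psi>0$. There is thus no Poincaré inequality, while the conclusions of Theorem 3.1 remain valid.

### 3.3 On the final time and schedules of infinite variation

The estimate (3.1) can be reversed, which settles the case left out of Theorem 3.1(i).

**Proposition 3.6.** *In the setting of Theorem 3.1, there is $c>0$ such that $\mathcal W_2(\mu_t,\mu_{t'})\ge c|\beta(t)-\beta(t')|$ for all $t,t'\in[0,T)$. Consequently, the Gibbs curve is absolutely continuous on $[0,T)$ if and only if $\int_0^T|\beta'|\,dt<\infty$.*

*Proof.* By A1 and A2, the function $f=\min(U,1)$ is Lipschitz and non-constant. Set $F(a)=\int f\pi_a\,dx$. By (3.5),
$$
-F'(a)=\frac12\iint\big(f(x)-f(y)\big)\big(U(x)-U(y)\big)\pi_a(x)\pi_a(y)\,dx\,dy>0 .
$$
Since $F'$ is continuous, $-F'\ge c_0>0$ on $[1,b]$. Therefore
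$$
c_0|a-a'|\le|F(a)-F(a')|\le\operatorname{Lip}(f)\,\mathcal W_2(\pi_a,\pi_{a'}).
$$
This proves the lower bound. It implies $|\mu'|\ge c|\beta'|$ wherever $|\mu'|$ exists, so integrability of $\beta'$ is necessary. Sufficiency is Theorem 3.1(i). ∎

For example, let $T=T_1=1$ and $\beta(t)=2+(1-t)\sin\frac1{1-t}$. This schedule has a finite limit at $T$, but its Gibbs curve has infinite length. We also note that our bound for $L$ grows exponentially in $b$, as does the bound in [12], so it does not control the length of the curve when $\beta\to\infty$.

## A Deferred proofs

### A.1 Proof of Proposition 3.4

*Existence.* Fix $t$, and write $\mu=\mu_t$ and $f_B=\int f\,d\omega$. By (3.4) and (3.5), we have $\phi_t(f)=\int fg\,d\mu$, where $g=\beta'(t)\big(\int U\,d\mu-U\big)$ belongs to $L^r(\mu)$ for all finite $r$.

For $f\in C_c^\infty(\mathbb R^d)$, Cauchy–Schwarz and (3.3) give
$$
|f(x)-f_B|^2\le4(1+|x|)^4\int_B\int_0^2|\nabla f(\gamma_{x,y}(s))|^2\,ds\,\omega(dy).
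$$
Integrate against $(1+|x|)^{-4}m(x)\,dx$ and apply Lemma 3.2 with $\kappa=\pi_{\beta(t)}$. This yields
$$
\int|f-f_B|^2(1+|x|)^{-d-5}\,d\mu\le C\int|\nabla f|^2\,d\mu .
$$
Since $\mu$ has moments of all orders, Hölder's inequality with exponents $5/4$ and $5$ gives
$$
\|f-f_B\|_{L^{8/5}(\mu)}\le C\|\nabla f\|_{L^2(\mu)}. \tag{A.1}
$$
The density of $\mu$ is continuous and positive, so cutting off and mollifying shows that $C_c^\infty$ is dense in $H^1(\mu)$. Hence (A.1) and the identity $\int\langle v_t,\nabla f\rangle\,d\mu=\int fg\,d\mu$ hold for all $f\in H^1(\mu)$.

Choose $f_n\in C_c^\infty$ with $\nabla f_n\to v_t$ in $L^2(\mu)$. By (A.1), the functions $f_n-(f_n)_B$ converge in $L^{8/5}(\mu)$, and thus in $L^1_{\mathrm{loc}}$. Their limit $h$ has weak gradient $v_t$.

One step of Moser's iteration [13] shows that $h\in L^2(\mu)$. Let $h_N=\max(-N,\min(h,N))$ and test the identity with $f=|h_N|^{1/2}h_N\in H^1(\mu)$:
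$$
\frac32\int|h_N|^{1/2}|\nabla h_N|^2\,d\mu\le\int|g|\,|h|^{3/2}\,d\mu .
$$
The right-hand side is finite because $3/2<8/5$. The gradients of $u_N:=|h_N|^{5/4}$ are therefore bounded in $L^2(\mu)$. Also, $(u_N)_B\le(|h|^{5/4})_B<\infty$. By (A.1), the integrals $\int u_N^{8/5}\,d\mu=\int h_N^2\,d\mu$ are bounded. Monotone convergence gives $h\in L^2(\mu)$, and we set $h_t=h-\int h\,d\mu$.

*Uniqueness.* By density, the gradient of any function in $H^1(\mu)$ lies in $G_t$, where (2.1) has exactly one solution. The gradient and the zero mean determine $h_t$.

*Measurability.* The norm $\|v_t\|_{L^2(\mu_t)}$ is the supremum of $|\phi_t(f)|/\|\nabla f\|_{L^2(\mu_t)}$ over nonzero $f\in C_c^\infty$. Each quotient is continuous in $t$, so the norm is Borel in $t$.

Choose linearly independent $\varphi_1,\varphi_2,\ldots\in C_c^\infty$ whose span is dense in $C_c^\infty$ for the $C^1$-norm. Let $v_t^n$ be the $L^2(\mu_t)$-projection of $v_t$ onto the span of $\nabla\varphi_1,\ldots,\nabla\varphi_n$. Its coefficients solve an invertible Gram system whose data are continuous in $t$, so $v_t^n(x)$ is jointly continuous. The error
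$$
\|v_t-v_t^n\|_{L^2(\mu_t)}^2=\|v_t\|_{L^2(\mu_t)}^2-\|v_t^n\|_{L^2(\mu_t)}^2
$$
is Borel in $t$ and tends to zero. Let $n_k(t)$ be the first $n$ for which it is at most $2^{-k}$. For every $t$, the errors along this subsequence are summable, so $v_t^{n_k(t)}\to v_t$ $\mu_t$-almost everywhere. The pointwise limit, set to zero where it does not exist, is the required Borel version. ∎
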